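# A Short Proof of Experiment-Conditional Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model that reproduces an observed trajectory need not be the model that generated it. Ulusarslan, Kilbertus and Schneider recently determined what such a fit guarantees: an informative experiment fixes the input matrix and the dynamics on the visible subspace, and nothing else. Their proof passes through an analysis of all experiments with a given initial state. We derive the full theorem from one identity for the least-squares residual of the experiment that was performed. We also shorten the longest argument in their paper, which shows that persistently exciting inputs are informative. As a by-product, the hypothesis of the theorem turns out to be necessary: an experiment is informative exactly when it determines the input matrix.

## 1 Introduction

Models fitted to time series are used to predict the outcome of experiments that have not been run. Such predictions are justified only as far as the data determine the model. For linear systems with inputs, the standard guarantee requires a controllable system and a persistently exciting (PE) input [2, 3].

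Ulusarslan, Kilbertus and Schneider [1, Theorem 3.7] describe all systems consistent with an informative experiment, whether or not the true system is controllable. They first characterize the systems that agree with the true one on a dense class of inputs. That step separates free and forced responses, invokes uniqueness of convolution kernels, matches Markov parameters, and compares matrix powers and exponentials. A bridge theorem then transfers the characterization to a single experiment. A separate elimination argument shows that PE inputs are informative.

We work with the observed trajectory throughout. Our contributions are (i) a proof of the whole theorem from one residual identity, with no analysis of an input class, (ii) a short proof that PE inputs are informative, which inspects one coefficient in place of a triangular system of equations, and (iii) a converse to the theorem, with a test of its hypothesis that uses only the data. No lemma of [1] is assumed. Section 4 identifies the earlier ideas that we use.

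## 2 Problem Statement

**Problem Setting.** Let $n,m\ge1$, $T>0$ and $\Omega=\mathbb R^{n\times n}\times\mathbb R^{n\times m}$. An *experiment* is a pair $e=(x_0,u)$ with $x_0\in\mathbb R^n$ and $u\in L^2([0,T],\mathbb R^m)$. A system $(A,B)\in\Omega$ responds according to

$$\dot x=Ax+Bu,\qquad x(0)=x_0. \tag{1}$$

Solutions are absolutely continuous and satisfy the equation almost everywhere (a.e.). Multiplying by $e^{-At}$ and integrating shows that there is exactly one solution,

$$x(t)=e^{At}x_0+\int_0^t e^{A(t-s)}Bu(s)\,ds. \tag{2}$$

The *experiment-consistent set* $[A,B]_e$ consists of all $(\tilde A,\tilde B)\in\Omega$ whose response to $e$ equals $x$ on $[0,T]$. For a design $\mathcal E=(x_0,\mathcal U)$, where $\mathcal U$ is a set of inputs, the *design-consistent set* is $[A,B]_{\mathcal E}=\bigcap_{u\in\mathcal U}[A,B]_{(x_0,u)}$.

**Objective.** We want to compute $[A,B]_e$ under the hypothesis of [1], and to show that the following input condition from [3] secures that hypothesis.

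**Definition 2.1 (Persistent excitation).** An input $u\in C^{r-1}([0,T],\mathbb R^m)$ is *PE of order $r$* if the identity $\sum_{j=0}^{r-1}\eta_j^\top u^{(j)}\equiv0$, with constant vectors $\eta_j\in\mathbb R^m$, forces every $\eta_j$ to vanish.

An input that is PE of order $r$ is also PE of every lower order.

## 3 Theoretical Analysis

We proceed in three steps. First, we recall the two definitions from [1] that enter the theorem. Second, we state the residual identity and read off the theorem. Third, we determine when the hypothesis of the theorem holds. The theorem does not depend on the third step. All proofs are in Appendix A.

**The Visible Subspace.** The initial state and the input directions generate a subspace under the action of $A$.

**Definition 3.1 (Visible subspace).** Let $V=V(x_0)$ be the column space of the Krylov matrix

$$K=\big[\,[x_0\ \ B],\ A[x_0\ \ B],\ \dots,\ A^{n-1}[x_0\ \ B]\,\big].$$

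Put $k=\dim V$, and let the columns of $P_V\in\mathbb R^{n\times k}$ be an orthonormal basis of $V$.

**Definition 3.2 (Informative experiment).** Put $\xi=P_V^\top x$ and $z=[\xi^\top\ \ u^\top]^\top$. The experiment is *informative* if the Gramian $\mathcal G=\int_0^T zz^\top dt$ is positive definite.

**From Trajectories to Residuals.** To test a candidate system, we need not solve its differential equation. It suffices to substitute the observed trajectory into it.

**Lemma 3.3 (Residual identity).** For every experiment, $x=P_V\xi$. For $(\tilde A,\tilde B)\in\Omega$, put $M=[\,(\tilde A-A)P_V\ \ \ \tilde B-B\,]$. Then

$$\int_0^T\|\dot x-\tilde Ax-\tilde Bu\|^2\,dt=\operatorname{tr}(M\mathcal GM^\top), \tag{3}$$

and $(\tilde A,\tilde B)\in[A,B]_e$ if and only if this number is zero.

**Experiment-Conditional Identifiability.** For an informative experiment, (3) is a positive definite quadratic form in $M$. Consistency therefore means $M=0$, which is the main theorem of [1].

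**Theorem 3.4 (Ulusarslan–Kilbertus–Schneider).** Let $e$ be informative for $(A,B)$. Let $S=[P\ \ Q]$ be any invertible matrix whose first $k$ columns $P$ span $V$, and define $A_V$ by $AP=PA_V$.

**(i) Identifiable subsystem.** A pair $(\tilde A,\tilde B)$ lies in $[A,B]_e$ if and only if $\tilde A|_V=A|_V$ and $\tilde B=B$.

**(ii) All consistent systems.** The consistent set is the affine space

$$[A,B]_e=\left\{\left(S\begin{bmatrix}A_V&\Theta\\0&\Psi\end{bmatrix}S^{-1},\ B\right):\ \begin{bmatrix}\Theta\\ \Psi\end{bmatrix}\in\mathbb R^{n\times(n-k)}\right\},$$

which has dimension $n(n-k)$.

**(iii) Full identifiability.** We have $[A,B]_e=\{(A,B)\}$ if and only if $V=\mathbb R^n$, that is, if and only if $\operatorname{rank}K=n$.

The condition $M=0$ does not involve the input. The bridge theorem [1, Theorem 3.6], a step in the original proof, thus becomes a consequence. It needs no richness assumption on $\mathcal U$.

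**Corollary 3.5 (Bridge).** If $e=(x_0,u)$ is informative, then $[A,B]_e=[A,B]_{\mathcal E}$ for every design $\mathcal E=(x_0,\mathcal U)$ with $u\in\mathcal U$.

**Tests for Informativeness.** Call $(\nu,\eta)\in\mathbb R^n\times\mathbb R^m$ a *relation* if

$$\nu^\top x+\eta^\top u=0\quad\text{a.e. on }[0,T]. \tag{4}$$

Call it a *feedback relation* if $\eta\ne0$. A feedback relation expresses some input direction as a linear function of the state. This is the only way in which an experiment can fail to be informative.

**Lemma 3.6 (Feedback criterion).** An experiment is informative if and only if it admits no feedback relation.

To prove informativeness, we therefore only have to show that $\eta=0$ in (4). Persistent excitation gives this directly.

**Lemma 3.7 (PE inputs are informative).** Let $d\le k$ be the degree of the minimal polynomial of $A|_V$, with $d=0$ if $V=\{0\}$. If $u$ is PE of order $d+1$, then $e$ is informative. In particular, order $k+1$ suffices, as stated in [1, Lemma 3.5].

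Definition 3.2 refers to $V$, which depends on the unknown system. The feedback criterion removes this dependence and also yields a converse to Theorem 3.4(i). Let $\Gamma_x$ and $\Gamma_{xu}$ be the Gramians on $[0,T]$ of $x$ and of $[x^\top\ \ u^\top]^\top$.

**Corollary 3.8 (Converse and rank test).** For any experiment, the following are equivalent:

- (a) The experiment is informative.
- (b) Every $(\tilde A,\tilde B)\in[A,B]_e$ has $\tilde B=B$.
- (c) $\operatorname{rank}\Gamma_{xu}=\operatorname{rank}\Gamma_x+m$.

When these hold, $V=\operatorname{Im}\Gamma_x$.

Appendix B shows an informative and an uninformative experiment on the same system.

## 4 Related Work

Theorem 3.4 is due to Ulusarslan et al. [1], and we know of no other proof of it in the literature. Their proof of the bridge theorem already uses the residual and the Gramian to pass from consistency to $M=0$. Our simplification is to make this step an equivalence, using uniqueness of solutions, so that the design-level characterization can be dropped. In discrete time, describing consistent systems by a vanishing residual is the starting point of the data informativity framework of van Waarde et al. [4].

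Lemma 3.7 is a version of the fundamental lemma of Willems et al. [2]. Continuous-time versions for controllable systems appear in [3, 5, 6]. Yu et al. [7, Theorem 1] prove a discrete-time version without controllability, in which both the subspace $V$ and a minimal-polynomial bound already appear. The proofs in [1, 7] follow the pattern of van Waarde et al. [8]: they eliminate the state with an annihilating polynomial, compute the resulting input coefficients, and solve a triangular system for the vectors $\nu^\top A^jB$. They then treat the initial state separately. We keep the annihilating polynomial but need only the leading coefficient.

The remaining work is done by Lemma 3.6. Its invariance argument is adapted from van Waarde's online experiment design for controllable discrete-time systems [9, proof of Theorem 2], which in turn draws on Hautus [10]. A condition similar to Corollary 3.8(c) serves in [9] as a stopping rule. We apply the argument in continuous time and without controllability, where it produces the visible subspace. Feedback also appears as the obstruction to excitation in Borghesi et al. [11], for stable reachable systems, and in an infinite-dimensional counterexample of López-Montero [6].

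## 5 Discussion

The systems consistent with an experiment are the zeros of the residual (3). For an informative experiment, the identifiable subsystem, the parametrization and the bridge theorem all follow from this fact. Informativeness itself is a property of the input matrix alone: an experiment that determines $B$ also determines $A$ on the whole visible subspace. Like the original theorem, these results concern exact observations of the full state in continuous time. We have not revisited the identifiability margins or the sampled-data extension in [1], which are separate from that theorem.

## Appendix A: Proofs

The first two proofs together form the complete proof of the main theorem.

**Proof (Lemma 3.3): Residual identity.** By Cayley–Hamilton, $V$ is invariant under $A$, and hence under $e^{At}$. It contains $x_0$ and $\operatorname{Im}B$, so (2) gives $x(t)\in V$, that is, $x=P_V\xi$. By (1),

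$$\tilde Ax+\tilde Bu-\dot x=(\tilde A-A)P_V\xi+(\tilde B-B)u=Mz\quad\text{a.e.}$$

Integrating $\|Mz\|^2=\operatorname{tr}(Mzz^\top M^\top)$ gives (3). The integral vanishes exactly when $x$ solves (1) with $(\tilde A,\tilde B)$ in place of $(A,B)$. By uniqueness of solutions, this means that $x$ is the response of $(\tilde A,\tilde B)$ to $e$. ∎

**Proof (Theorem 3.4): Experiment-conditional identifiability.**

(i) The trace in (3) is the sum of $w^\top\mathcal Gw$ over the rows $w^\top$ of $M$. Since $\mathcal G\succ0$, Lemma 3.3 gives

$$(\tilde A,\tilde B)\in[A,B]_e\iff M=0\iff \tilde A|_V=A|_V\ \text{ and }\ \tilde B=B.$$

(ii) The condition $\tilde A|_V=A|_V$ reads $\tilde AP=PA_V$, or equivalently $S^{-1}\tilde AP=\begin{bmatrix}A_V\\0\end{bmatrix}$. This prescribes the first $k$ columns of $S^{-1}\tilde AS$ and leaves its other $n(n-k)$ entries free.

(iii) The affine space in (ii) is a single point exactly when $k=n$, and $k=\operatorname{rank}K$ by definition. ∎

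**Proof (Corollary 3.5): Bridge.** Since $u\in\mathcal U$, we have $[A,B]_{\mathcal E}\subseteq[A,B]_e$. Conversely, every member of $[A,B]_e$ has $M=0$. As $M$ does not depend on the input, Lemma 3.3 shows that this member is consistent with every experiment that starts at $x_0$. ∎

**Proof (Lemma 3.6): Feedback criterion.** Since $x=P_V\xi$, a pair $(\nu,\eta)$ is a relation exactly when $(P_V^\top\nu,\eta)\in\ker\mathcal G$. The map $P_V^\top$ is onto $\mathbb R^k$ and has kernel $V^\perp$. So the experiment is informative exactly when every relation has $\eta=0$ and $\nu\perp V$. In particular, an informative experiment admits no feedback relation.

Conversely, suppose that every relation has $\eta=0$, and let $(\nu,0)$ be a relation. Then $\nu^\top x\equiv0$ by continuity, so $\nu^\top x_0=0$. Differentiating gives $\nu^\top Ax+\nu^\top Bu=0$ a.e. This is again a relation, so $\nu^\top B=0$. We have shown that

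$$\nu^\top[x_0\ \ B]=0\qquad\text{and}\qquad(A^\top\nu,0)\text{ is a relation}.$$

Iterating gives $\nu^\top A^j[x_0\ \ B]=0$ for all $j\ge0$, so $\nu\perp V$. ∎

**Proof (Lemma 3.7): PE inputs are informative.** Let $(\nu,\eta)$ be a relation. Since $u\in C^d$, we have $x\in C^{d+1}$, and (4) holds everywhere. By (1) and induction, for $0\le j\le d$ the function $x^{(j)}-A^jx$ is a combination of $u,\dots,u^{(j-1)}$ with constant matrix coefficients.

Let $p$ be the monic minimal polynomial of $A|_V$. Then $p(A)x=0$ because $x(t)\in V$, so $p(\frac{d}{dt})x$ is such a combination of $u,\dots,u^{(d-1)}$. Applying $p(\frac d{dt})$ to (4) therefore gives

$$\eta^\top u^{(d)}+\sum_{j<d}\gamma_j^\top u^{(j)}\equiv0$$

for some constant vectors $\gamma_j$. Persistent excitation of order $d+1$ forces $\eta=0$, and Lemma 3.6 applies. ∎

**Proof (Corollary 3.8): Converse and rank test.** Theorem 3.4(i) shows that (a) implies (b). If (a) fails, Lemma 3.6 provides a feedback relation $(\nu,\eta)$. For any nonzero $v\in\mathbb R^n$, the system $(A+v\nu^\top,\,B+v\eta^\top)$ has zero residual, so it is consistent by Lemma 3.3. Its input matrix differs from $B$, so (b) fails.

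The kernel of $\Gamma_{xu}$ is the space of all relations, and $\ker\Gamma_x\times\{0\}$ is the subspace of relations with $\eta=0$. By Lemma 3.6, (a) holds exactly when these spaces have the same dimension. This reads $n+m-\operatorname{rank}\Gamma_{xu}=n-\operatorname{rank}\Gamma_x$, which is (c).

Finally, $\Gamma_x=P_V\big(\int_0^T\xi\xi^\top dt\big)P_V^\top$. Under (a), the middle factor is a principal block of $\mathcal G\succ0$ and is invertible, so $\operatorname{Im}\Gamma_x=V$. ∎

## Appendix B: Example

Let $A=\operatorname{diag}(0,1)$ and $B=x_0=[1\ \ 0]^\top$. Then $V$ is the first coordinate axis and $k=1$.

**An informative input.** For $u\equiv1$, the regressor is $z(t)=[1+t\ \ \ 1]^\top$. Its entries are linearly independent functions, so $\mathcal G\succ0$. By Theorem 3.4, the consistent systems are those for which $\tilde B=B$ and the first column of $\tilde A$ is zero. This input is not PE of order $2$, so the condition in Lemma 3.7 is not necessary.

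**An uninformative input.** For $u(t)=e^t$, the response is $x(t)=[e^t\ \ 0]^\top$, and $u-x_1=0$ is a feedback relation. For every $v\in\mathbb R^2$, the system $(A-v[1\ \ 0],\,B+v)$ is consistent, so the experiment places no restriction on $\tilde B$. This input is PE of order $1=k$. Hence the order $k+1$ in Lemma 3.7 cannot be lowered in general.
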